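# Minimax Optimal Frequency Band Analysis for Functional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagchi and Bruce proposed a scan statistic for finding the frequency bands on which the demeaned spectrum of a nonstationary functional time series is constant. We determine the optimal rates for this problem. A statistic built from cross products of local periodograms has a standard normal null limit. For jumps that are $\beta$-Hölder in time, it detects changes down to the order $T^{-2\beta/(4\beta+1)}$, whereas the earlier theory stops short of $T^{-1/4}$. A search algorithm recovers the number of bands and locates a jump of size $\Delta$ between bands of width $\delta$ with error of order $T^{-1}\{\Delta^{-2}+\Delta^{-4-1/\beta}/(T\delta)\}$, without knowing $\beta$, $\delta$ or $\Delta$. Lower bounds show that the detection and localization rates are optimal, logarithmic factors included. The data need not be Gaussian, and the number of bands may grow with $T$.

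*MSC 2020:* 62M15, 62G10, 62G20. *Keywords:* frequency band estimation, functional time series, local stationarity, minimax rate.

## 1. Introduction

Densely recorded signals, such as multichannel electroencephalograms, are often modelled as nonstationary functional time series [15]. Their spectra are usually summarized by the power in a few frequency bands. Suitable bands vary between subjects and experiments, so their number and endpoints should be learned from the data.

Bruce, Tang, Hall and Krafty [5] formulated this problem for scalar series. Bagchi and Bruce [2] extended it to functional series, using multitaper estimates with $K$ tapers on $B$ time blocks. Their main results, Theorems 3.1 and 3.2, give a scan statistic of order $B/K$ inside a band, which gains a term of order $B\Delta^2$ across a jump of size $\Delta$. Since they require $K=o(T^{1/2})$, these expansions can separate the two cases only when $\Delta\gg T^{-1/4}$. Sundararajan and Bruce [12] later proved consistent estimation of the number of bands for multivariate Gaussian series with fixed, well-separated partition points. We know of no optimal detection rate, and no rate for the estimated endpoints, in this model.

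In this paper we obtain both. For bands of width $\delta$, the detection boundary is

$$\Big(\frac{\sqrt{\lambda}}{T\delta}\Big)^{2\beta/(4\beta+1)},$$

where $\lambda=\log(1/\delta)$ if $\beta$ is known and $\lambda=\log(1/\delta)+\log\log T$ otherwise. For fixed $\delta$ and Lipschitz dynamics this is $T^{-2/5}$. Above the boundary, the optimal localization error is

$$\frac1T\Big(\frac1{\Delta^2}+\frac1{T\delta\,\Delta^{4+1/\beta}}\Big).$$

A fixed jump is therefore located at rate $1/T$, far below the spacing $T^{-1/2}$ of the frequency grid recommended in [2].

Several ingredients have precedents. The testing exponent and the random-sign priors are due to Ingster [8], and the $\log\log T$ cost of adaptation to Spokoiny [11]. Nadin, Krivobokova and Enikeeva [10] give optimal rates for comparing two stationary spectra, and Taniguchi [13] treats jumps in parametric stationary Gaussian spectra. Cross products are used to remove bias in [6, 14]. Selecting the narrowest significant intervals follows [3, 9]. Detection followed by local refinement, with error $\Delta^{-2}$, is known for changes in a mean [16]. Here the jump is an unknown kernel-valued function of time, and it forces the autocovariances to be non-summable.

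Section 2 describes the model. Section 3 presents the statistic, its limit theory and the search algorithm. Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the Appendix.

## 2. Functional Time Series with a Banded Spectrum

### 2.1. Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2([0,1]^2,\mathbb C)$. The inner product of two Hermitian kernels is real. For matrices, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Constants $C$ may change from line to line and depend only on the constants in Assumptions 2.1 and 2.2. The model itself may change with $T$.

### 2.2. The time-varying spectrum and its bands

Let $X_1,\dots,X_T$ be centred, jointly measurable real random functions on $[0,1]$, and put $\Gamma_{st}(\tau,\sigma)=\mathbb E X_s(\tau)X_t(\sigma)$. Let $f_{u,\omega}(\tau,\sigma)$ be the time-varying spectral density kernel, which is Hermitian and 1-periodic in $\omega$. Write $\gamma_u(h)=\int_{-1/2}^{1/2}f_{u,\omega}e^{2\pi i\omega h}d\omega$.

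**Assumption 2.1.** There are constants $L\ge2$ and $L_3,L_4,\dots$ such that the following hold at all values of the functional arguments.

(i) $|f_{u,\omega}|\le L$ and $\|(\Gamma_{st})_{s,t\le T}\|_{\rm op}\le L$.

(ii) For all $u,v,t,h$,
$$|\gamma_u(h)|\le\frac{L}{1+|h|},\qquad |\gamma_u(h)-\gamma_v(h)|\le\frac{L|u-v|^{1/2}}{1+|h|},\qquad |\Gamma_{t+h,t}-\gamma_{t/T}(h)|\le\frac{L}{\sqrt{T(1+|h|)}}.$$

(iii) For $k\ge3$, $|\mathrm{cum}(X_{t_1}(\tau_1),\dots,X_{t_k}(\tau_k))|\le\kappa_k(t_2-t_1,\dots,t_k-t_1)$, where $\sum_h(1+|h|_\infty)\kappa_k(h)\le L_k$.

As in [2], the demeaned spectrum $g_{u,\omega}=f_{u,\omega}-\int_0^1f_{v,\omega}dv$ is banded. That is, for some $0=\omega_0<\dots<\omega_p=1/2$,

$$g_{u,\omega}=g_u^{(j)}\quad\text{for }\omega\in[\omega_{j-1},\omega_j).\tag{2.1}$$

For each partition point $\omega_j$, $1\le j<p$, define

$$d_j(u)=g_u^{(j+1)}-g_u^{(j)},\qquad \Delta_j^2=\int_0^1\|d_j(u)\|^2du>0,\qquad \delta_j=\min(\omega_j-\omega_{j-1},\,\omega_{j+1}-\omega_j).$$

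**Assumption 2.2.** For some $\beta\ge1/2$ and $k=\lceil\beta\rceil-1$, each $d_j$ has $k$ derivatives and $\|d_j^{(k)}(u)-d_j^{(k)}(v)\|\le L|u-v|^{\beta-k}$.

**Remark 2.1.** Assumption 2.1 is modelled on that of [2], with two main differences.

First, the autocovariances need not be summable. This is essential: summability, as assumed in [2], makes $f$ continuous in $\omega$ and so forces $p=1$ in (2.1). An example covered here is $X_t=\xi_t+\sum_{j\le p}a_j(t/T)Z_t^{(j)}$. The $a_j$ are Lipschitz, and the $Z^{(j)}$ are independent stationary Gaussian series with bounded spectra that are flat on band $j$ and zero elsewhere. The series $\xi$ is independent of them, stationary, possibly nonlinear, and satisfies (iii) for $k\ge2$.

Second, our bounds are pointwise rather than in $L^2$. The procedure is invariant under linear isometries of the curves, so they need only hold after such a map. In particular, they may be imposed on the standardized scores of an orthonormal expansion.

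## 3. Band Analysis by Cross Products

### 3.1. Spectral estimates and the proposed statistic

Divide time into $B$ blocks and put $D=\lfloor T/(4B)\rfloor$. We use the first and third quarter of each block, namely the cells

$$\mathcal C_i=\lfloor (i-1)T/(2B)\rfloor+\{1,\dots,D\},\qquad i=1,\dots,2B.$$

Let $I_i(\omega)(\tau,\sigma)=D^{-1}\sum_{s,t\in\mathcal C_i}X_s(\tau)X_t(\sigma)e^{-2\pi i\omega(s-t)}$ be the local periodogram. Let $\varphi_{x,w}$ be the triangular probability density on $[x-w/2,x+w/2]$, which we call a window of width $w$.

For a linear combination $\psi$ of windows, put $\hat F_i(\psi)=\int\psi(\omega)I_i(\omega)d\omega$. Let $\hat G_i(\psi)$ be $\hat F_i(\psi)$ minus its average over the $B$ cells with the same parity as $i$. Define

$$U_B(\psi,\psi')=\frac1B\sum_{b=1}^B\langle\hat G_{2b-1}(\psi),\hat G_{2b}(\psi')\rangle .$$

To look for a jump in $J(x,w)=[x-3w,x+3w]\subset[0,1/2]$, take $\psi_{x,w}=\varphi_{x+2w,w}-\varphi_{x-2w,w}$ and set

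$$Y_b=\langle\hat G_{2b-1}(\psi_{x,w}),\hat G_{2b}(\psi_{x,w})\rangle,\qquad Z=\frac{\sum_bY_b}{(\sum_bY_b^2)^{1/2}}.$$

Multiplying estimates from separated cells removes the noise term that dominates a squared norm.

### 3.2. Asymptotic behaviour of the statistic

Put $R=Dw$, $V_i=\hat F_i(\psi_{x,w})-\mathbb E\hat F_i(\psi_{x,w})$ and $s_T^2=R^2B^{-1}\sum_b\mathbb E\langle V_{2b-1},V_{2b}\rangle^2$. We will see that $s_T$ is bounded.

**Assumption 3.1.** $B\to\infty$, $B=o((Tw)^{2/3})$ and $\liminf s_T>0$.

The last condition excludes degenerate series. It holds, for example, if $X_t$ contains an independent additive term $\eta_te$, where $\eta$ is Gaussian white noise and $e\neq0$ is a fixed function; see Section A.2.

**Theorem 3.1.** Suppose that Assumptions 2.1 and 3.1 hold and that the interior of $J(x,w)$ contains no partition point. Then $Z\xrightarrow{d}N(0,1)$.

**Theorem 3.2.** Suppose that Assumptions 2.1, 2.2 and 3.1 hold, that $|x-\omega_j|\le w$, and that the interior of $J(x,w)$ contains no other partition point. Assume $B\Delta_j^{1/\beta}\to\infty$ and put $\theta_T=R\sqrt B\,\Delta_j^2$.

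(i) If $\theta_T$ is bounded, then $Z-\theta_T/s_T\xrightarrow{d}N(0,1)$.

(ii) If $\theta_T\to\infty$, then $Z\to\infty$ in probability.

**Remark 3.1.** Critical values come from the normal table, so no Gaussian process has to be simulated. For $\beta>1/2$, the choice $B\asymp(Tw)^{2/(4\beta+1)}$ gives a consistent test whenever $\Delta_j\gg(Tw)^{-2\beta/(4\beta+1)}$. For $\beta=1/2$, a slightly smaller $B$ does the same. With $w$ fixed, this rate is $T^{-1/3}$, $T^{-2/5}$ and $T^{-4/9}$ for $\beta=1/2$, $1$ and $2$.

### 3.3. A search algorithm

Call $(x,w,B)$ *admissible* if $1/w$ and $B$ are powers of two, $Tw\ge125$, $x\in w\mathbb Z$, $J(x,w)\subset[0,1/2]$ and $1\le B\le(Tw)^{2/3}$. For a tuning constant $A\ge1$, define

$$q(w,B)=\log(1/w)+\log\{1+|\log_2(B/H_w)|\},\qquad \Lambda(w,B)=\frac{A}{Tw}\{Bq(w,B)+H_w\}^{1/2},$$

$$S(x,w,B)=U_B(\psi_{x,w},\psi_{x,w})-\Lambda(w,B).$$

The *adaptive version* uses $H_w=e^{\sqrt{\log T}}$. The *known-$\beta$ version* uses $H_w=e^{\sqrt{\log T}}+\{(Tw)^2/\log(1/w)\}^{1/(4\beta+1)}$.

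**Algorithm 1.**

1. *Detection.* Call $J(x,w)$ significant if $S(x,w,B)>0$ for some admissible $B$. Visit the significant intervals in order of increasing $w$, and keep each one that is disjoint from those already kept. Let $\tilde\omega_1<\dots<\tilde\omega_{\hat p-1}$ be the centres of the kept intervals, with $\tilde\omega_0=0$ and $\tilde\omega_{\hat p}=1/2$. Carry out Steps 2 and 3 for each $1\le j<\hat p$.

2. *Choice of time resolution.* Let $\bar w$ be the largest power of $1/2$ not exceeding $\min(\tilde\omega_j-\tilde\omega_{j-1},\tilde\omega_{j+1}-\tilde\omega_j)/20$. Let $\bar x$ be a point of $\bar w\mathbb Z$ nearest to $\tilde\omega_j$, and let $\hat E$ be the maximum of $S(\bar x,\bar w,B)$ over admissible $B$. Let $\hat B$ be the smallest admissible $B\ge\min(1/\hat E,T\bar w\hat E)$ with $S(\bar x,\bar w,B)\ge\hat E/8$. If $\hat E\le0$ or no such $B$ exists, return $\hat\omega_j=\tilde\omega_j$.

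3. *Refinement.* Start at $x=\bar x$. For $w=\bar w/2,\bar w/4,\dots$, while $w\ge1/T$, compute
$$U_{\hat B}\big(\psi_{\bar x,\bar w},\ \varphi_{z,w}-\tfrac12\varphi_{\bar x-2\bar w,\bar w}-\tfrac12\varphi_{\bar x+2\bar w,\bar w}\big)\tag{3.1}$$
for all $z\in w\mathbb Z$ with $|z-x|\le6w$. Move $x$ to the smallest $z$ that gives a positive value, if there is one. Return the final $x$ as $\hat\omega_j$.

Put $\lambda_j=\log(1/\delta_j)+\log\log T$ for the adaptive version and $\lambda_j=\log(1/\delta_j)$ for the known-$\beta$ version. For fixed $\varepsilon>0$, call $\omega_j$ *detectable* if

$$\delta_j\ge T^{\varepsilon-1}\quad\text{and}\quad (T\delta_j)^2\Delta_j^{4+1/\beta}\ge C_1\lambda_j.\tag{3.2}$$

**Theorem 3.3.** Suppose that Assumptions 2.1 and 2.2 hold with $L_k\le(Lk^L)^k$. Let $\alpha\in(0,1)$, $A\ge A_0(L,\alpha)$ and $C_1\ge C_1(L,\beta,A)$. For all $T\ge T_0(L,\alpha,A,\beta,\varepsilon)$ there is an event $\mathcal E$ of probability at least $1-\alpha$ with the following properties.

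(i) On $\mathcal E$, every significant interval contains a partition point, and every detectable partition point lies in a significant interval.

(ii) If all partition points are detectable, then $\hat p=p$ on $\mathcal E$.

(iii) In that case, for every $j$ and $y>0$,
$$\mathbb P\Big(\mathcal E\cap\Big\{|\hat\omega_j-\omega_j|>\frac{y\,r_j}{T}\Big\}\Big)\le\frac Cy,\qquad r_j=\frac1{\Delta_j^2}+\frac1{T\delta_j\Delta_j^{4+1/\beta}},$$
where $C$ depends only on $L$ and $\beta$.

**Remark 3.2.** The rate $r_j$ has no logarithmic factor, even for the adaptive version. It changes form at $\Delta_j\asymp(T\delta_j)^{-\beta/(2\beta+1)}$, the usual rate for estimating a $\beta$-smooth function from $T\delta_j$ observations. Smaller jumps can still be detected, but their shape in time cannot be learned accurately, and the second term measures the resulting cost.

## 4. Lower Bounds

Let $\mathcal P(\beta,\delta,\Delta)$ consist of the Gaussian models that satisfy Assumptions 2.1 and 2.2 and have three bands, each of width at least $\delta$, with both jumps of size at least $\Delta$. Let $P_0$ be the law of scalar standard Gaussian white noise, viewed as a series of constant curves.

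**Theorem 4.1.** Fix $\alpha\in(0,1)$, $\varepsilon>0$ and $\beta\ge1/2$. Let $T^{\varepsilon-1}\le\delta\le1/8$ and $n=T\delta$. Each statement below holds for some constant $c>0$ and all large $T$.

(i) If $n^2\Delta^{4+1/\beta}\le c\log(1/\delta)$, then every test of $P_0$ against $\mathcal P(\beta,\delta,\Delta)$ has type I error plus worst-case type II error at least $1-\alpha$.

(ii) Fix $1/2\le\beta_1<\beta_2$ and define $\Delta(\beta)$ by $n^2\Delta(\beta)^{4+1/\beta}=c\log\log T$. The conclusion of (i) holds for the alternative $\bigcup_{\beta_1\le\beta\le\beta_2}\mathcal P(\beta,\delta,\Delta(\beta))$.

(iii) If $n^2\Delta^{4+1/\beta}\ge1$ and $\Delta\le c$, then
$$\inf_{\hat\omega}\sup_{P\in\mathcal P(\beta,\delta,\Delta)}P\Big(|\hat\omega-\omega_2|\ge\frac{cr}T\Big)\ge\frac14,\qquad r=\frac1{\Delta^2}+\frac1{n\Delta^{4+1/\beta}}.$$

Thus the signal condition in (3.2) is optimal up to a constant for both versions of the algorithm, and so is the localization rate. The least favourable series are scalar and Gaussian. Hence infinite dimension and non-Gaussianity cost nothing in rate.

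## 5. Discussion

Theorems 3.1 and 3.2 give a pivotal test with explicit local power. Theorems 3.3 and 4.1 determine the rates at which band endpoints can be detected and located.

The results have limitations. The single-interval test is calibrated from the data, but the constant $A$ in the search must exceed a level that depends on $L$. Cumulants of order three and higher must be summable. We have not optimized constants or studied finite-sample performance. A data-driven choice of $A$ and a limit law for $\hat\omega_j$ are natural next steps.

## Appendix: Technical Details

Throughout, $B\le T^{2/3}$ and $T$ is large. Hence $D\ge4$ and $4\le T/(BD)\le5$. Points of distinct cells $\mathcal C_i$ and $\mathcal C_{i'}$ are more than $|i-i'|D$ apart.

For a function $z(u)$, let $\dot z_i$ be its average over $\{t/T:t\in\mathcal C_i\}$, minus the mean of these averages over cells of the same parity. For kernels $a_1,\dots,a_{2B}$, put $|a|_B^2=B^{-1}\sum_i\|a_i\|^2$. Write $\mu_i(\psi)=\mathbb E\hat G_i(\psi)$.

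### A.1. Properties of smoothed local periodograms

**Lemma A.1.** Let $\varphi=\varphi_{x,w}$ with $Dw\ge1$, and let $\varphi^D$ be its convolution with the Fejér kernel of order $D$. Uniformly in $i,\tau,\sigma$,

$$\mu_i(\varphi)=\int\varphi^D(\omega)\,\dot g_{i,\omega}\,d\omega+O\big((Tw)^{-1/2}\big).$$

The probability density $\varphi^D$ has mass at most $C/(Dy)$ at distance greater than $y$ from the support of $\varphi$.

*Proof.* The Fourier coefficients of $\varphi$ satisfy $|\hat\varphi(h)|\le C(1+w|h|)^{-2}$, and
$$\mathbb E\hat F_i(\varphi)=D^{-1}\sum_h\hat\varphi(h)\sum_{t:\ t,t+h\in\mathcal C_i}\Gamma_{t+h,t}.$$
Replacing $\Gamma_{t+h,t}$ by $\gamma_{t/T}(h)$ costs at most $L\sum_h|\hat\varphi(h)|\{T(1+|h|)\}^{-1/2}\le C(Tw)^{-1/2}$.

Next replace $\gamma_{t/T}(h)$ by its average over $\mathcal C_i$. The differences sum to zero over the whole cell, and only $|h|$ values of $t$ are missing from the inner sum. The cost is therefore at most
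$$\sum_h|\hat\varphi(h)|\frac{|h|}D\frac{L(D/T)^{1/2}}{1+|h|}\le\frac C{w\sqrt{DT}}\le C(Tw)^{-1/2}.$$
What remains is the integral of $\varphi^D$ against the cell average of $f$. Centring over cells cancels $\int_0^1f_{v,\omega}dv$ exactly. The last claim follows because the Fejér kernel is at most $C/(D\omega^2)$ on $[-1/2,1/2]$. ∎

In particular, with $n=Tw$, under the conditions on $J(x,w)$ in Theorems 3.1 and 3.2,

$$\mu_i(\psi_{x,w})=\dot d_i+O(B/n+n^{-1/2}),\tag{A.1}$$

where $d=0$ in the first case and $d=d_j$ in the second.

The next lemma is a version of a known fact about step approximations [1, 8].

**Lemma A.2.** Let $d=d_j$, $\Delta=\Delta_j$ and $e_B=B^{-1}\sum_b\langle\dot d_{2b-1},\dot d_{2b}\rangle$. Then $\sup_u\|d(u)\|^2\le C\Delta^{2-1/\beta}$. There is $B^*=C\Delta^{-1/\beta}\ge1$ such that, if $T\ge B^*$:

- $|\dot d|_B^2\le7\Delta^2$ and $e_B\le3.5\Delta^2$ for all $B$;
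- $e_B\ge0.79\Delta^2$ for $B\ge B^*$;
- $e_B/\Delta^2\to1$ if $B/B^*\to\infty$.

*Proof.* Note that $\Delta\le4L$. Split $[0,1]$ into $B_0=\lceil\Delta^{-1/\beta}\rceil$ equal intervals $K$, and put $\Delta_K^2=B_0\int_K\|d\|^2$. On $K$, the function $d$ is within $L\Delta$ of its Taylor polynomial. If $\beta>1$, their derivatives are within $L\Delta B_0$ of each other. Apply the equivalence of norms on polynomials of bounded degree in each coordinate, or use Assumption 2.2 directly when $\beta\le1$. For $u,v\in K$ this gives
$$\|d(u)\|\le C(\Delta_K+\Delta),\qquad \|d(u)-d(v)\|\le C(\Delta_K+\Delta)(B_0|u-v|)^{1/2}.$$
The first claim follows because $\sum_K\Delta_K^2=B_0\Delta^2$.

Let $o_B^2$ be the average squared oscillation of $d$ over the $B$ time blocks. For $B\ge B_0$, each block overlaps at most two intervals $K$, and each $K$ overlaps at most $3B/B_0$ blocks. Hence $o_B^2\le C\Delta^2B_0/B$. Choose $B^*$ so that $o_B\le\Delta/10$ for $B\ge B^*$.

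Since $\int d=0$ and centring is a contraction, the step functions with values $\dot d_{2b-1}$ and $\dot d_{2b}$ are each within $o_B$ of $d$ in $L^2$. Thus $|e_B-\Delta^2|\le2\Delta o_B+o_B^2$. Finally,
$$2e_B\le|\dot d|_B^2\le(BD)^{-1}\sum_{t\le T}\|d(t/T)\|^2\le5(\Delta+o_T)^2\le7\Delta^2.\qquad∎$$

Now let $\psi$ be a combination of at most three windows of width at least $w$, with coefficients in $[-1,1]$, and suppose $R=Dw\ge1$. At fixed $(\tau,\sigma)$, the centred estimate $\hat F_i(\psi)-\mathbb E\hat F_i(\psi)$ is a *form*

$$V_i=\sum_{s,t\in\mathcal C_i}Q_{st}\{X_s(\tau)X_t(\sigma)-\Gamma_{st}(\tau,\sigma)\},\qquad Q_{st}=\hat\psi(s-t)/D.$$

So is its complex conjugate. Since $\|\psi\|_\infty\le6/w$ and $\|\psi\|_1\le3$,

$$\|Q\|_{\rm op}\le C/R,\qquad\|Q\|_F^2\le C/R,\qquad|Q_{st}|\le C/D.$$

We use the product theorem for cumulants [4, Theorem 2.3.2]. It states that the joint cumulant of the row products of a table of random variables is the sum, over partitions whose sets connect all the rows, of the products of the cumulants of the sets. Put $\ell=\log(4B)$.

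**Lemma A.3.** Let $V^1,\dots,V^k$, $k\ge2$, be forms with parameters $R_1,\dots,R_k$ and arbitrary functional arguments. Put $\rho=\prod_eR_e^{-1/2}$.

(a) $|\mathrm{cum}(V^1_{i_1},\dots,V^k_{i_k})|\le M_k\rho$, and its sum over all but one of the cell indices is at most $M_k\ell^k\rho$. Here $M_k$ depends only on $k,L,L_3,\dots,L_{2k}$. If $L_k\le(Lk^L)^k$ for all $k$, then $M_k\le(Ck^C)^k$.

(b) For $k=2$, $\sum_{i'\ne i}|\mathrm{cum}(V^1_i,V^2_{i'})|\le C\rho^2$.

(c) For $k=4$, $\sum_{b'\ne b}|\mathrm{cum}(V^1_{2b-1},V^2_{2b},V^3_{2b'-1},V^4_{2b'})|\le C\rho(\rho+T^{-1/4})$.

*Proof.* Let $\Gamma_{[i,i']}$ be the submatrix of $\Gamma$ on $\mathcal C_i\times\mathcal C_{i'}$. Assumption 2.1 gives $|\Gamma_{st}|\le2L/(1+|s-t|)$, and so
$$\|\Gamma_{[i,i']}\|_{\rm op}\le\frac C{1+|i-i'|},\qquad\|\Gamma_{[i,i']}\|_F\le\frac C{|i-i'|}\quad(i\ne i').$$

(a) The product theorem gives at most $(2k)^{2k}$ partitions of the $2k$ factors $X$, and singletons contribute zero. View a partition as a connected multigraph whose vertices are its sets and whose edges are the forms. For a pair $\nu$ in cells $i,i'$, put $a_\nu=\|\Gamma_{[i,i']}\|_{\rm op}$. For a larger set, let $a_\nu$ be the sum of $\kappa_{|\nu|}(h)$ over the lag vectors that its cells allow. We claim that the contribution of the partition is at most

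$$\prod_e\|Q^e\|_F\prod_\nu a_\nu.\tag{A.2}$$

If all sets are pairs, the contribution is the trace of an alternating product of $k\ge2$ matrices $Q$ and $k$ submatrices of $\Gamma$, possibly transposed. Then (A.2) is immediate.

Otherwise, replace each maximal path through vertices of degree two by a single edge carrying the matrix $Q\Gamma Q\cdots Q$. Its Frobenius norm is at most the product of the corresponding factors in (A.2). Each remaining vertex has degree at least three, so it meets at least two distinct edges. Bound its cumulant by $\kappa$ and fix the lag vector, which leaves one time variable per vertex. Sum out these variables one at a time, using
$$\sum_t\prod_eF_e(t)\le\prod_e\Big(\sum_tF_e(t)^2\Big)^{1/2},$$
which holds for two or more nonnegative factors (compare [7]). The result is at most the product of the Frobenius norms of the edges. Summing over the lag vectors proves (A.2), and hence the first bound.

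Now sum $a_\nu$ over its cells with one of them fixed. For a pair the sum is at most $C\ell$. For a larger set it is at most $L_{|\nu|}$, because a translate of a cell meets at most one cell, so one cell and the lag vector determine the others. If the cells are not all equal, then $|h|_\infty>D/2$, and this bound improves to $2L_{|\nu|}/D$.

Order the sets so that the first meets the fixed form and each later one shares a form with an earlier one. Summing over the cells in reverse order proves the second bound, since there are at most $k$ sets. The stated growth of $M_k$ follows from the same count.

(b) Each of the two pairings is at most $C\|Q^1\|_{\rm op}\|Q^2\|_{\rm op}|i-i'|^{-2}$. The fourth-cumulant terms, summed over $i'\ne i$, are at most $CD^{-2}\cdot D\cdot L_4/D$. This is at most $C\rho^2$ because $R_e\le D$.

(c) The four cells are distinct. A partition into pairs is a cycle that crosses between blocks $b$ and $b'$ at least twice. Use operator norms for the $Q$'s and Frobenius norms for the $\Gamma$'s to bound it by $C\rho^2|b-b'|^{-2}$.

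Every other partition has a set of size at least three, and this set involves two different cells. By the proof of (a), such partitions contribute at most $C\rho\ell^4/D\le C\rho T^{-1/4}$ in total. ∎

Take two combinations $\psi,\psi'$ as above, with primes marking quantities that belong to $\psi'$. Put $n=Tw\asymp BR$ and $n'=Tw'\asymp BR'$. Define
$$W_b=\langle V_{2b-1},V'_{2b}\rangle,\qquad U^0=B^{-1}\sum_b\langle\mu_{2b-1},\mu'_{2b}\rangle .$$
Let $\bar V$ be the average of the $V_{2b-1}$ and $\bar V'$ that of the $V'_{2b}$. The $\mu_i$ sum to zero within each parity, so

$$U_B(\psi,\psi')=U^0+\frac1B\sum_bW_b+\Xi,\qquad \Xi=\frac1B\sum_b\big(\langle\mu_{2b-1},V'_{2b}\rangle+\langle V_{2b-1},\mu'_{2b}\rangle\big)-\langle\bar V,\bar V'\rangle.\tag{A.3}$$

**Lemma A.4.** (a) We have $|\mathbb EW_b|+\mathbb EW_b^2\le C/(RR')$ and
$$\sum_{b'\ne b}|\mathrm{Cov}(W_b,W_{b'})|\le\frac C{RR'}\Big(\frac1{RR'}+T^{-1/4}\Big),\qquad \mathbb E\,\Xi^2\le C\Big(\frac{|\mu|_B^2}{n'}+\frac{|\mu'|_B^2}n+\frac1{nn'}\Big).$$
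Consequently,
$$\mathbb E(U_B-U^0)^2\le C\Big(\frac{|\mu|_B^2}{n'}+\frac{|\mu'|_B^2}n+\frac B{nn'}+\frac{B^4}{(nn')^2}\Big).\tag{A.4}$$

(b) If $\psi=\psi'$, then for $k\ge2$ the $k$th cumulant of $R\sum_bW_b$ is at most $M_k'B\ell^{2k}$ in absolute value, with $M_k'$ independent of $T$. Also $\mathrm{Var}(R^2\sum_bW_b^2)\le CB\ell^8$.

(c) Suppose also that $L_k\le(Lk^L)^k$ and $B\le n^{2/3}$. For even $m\le10\log T$,
$$\{\mathbb E(U_B-U^0)^m\}^{1/m}\le\frac{C\sqrt{Bm}}n+(\log T)^C\Big(\frac1n+\frac{|\mu|_B}{\sqrt n}\Big).$$

*Proof.* Inner products are integrals over $(\tau,\sigma)$, and Lemma A.3 is uniform in these arguments. By multilinearity and Minkowski's inequality we may therefore work at fixed arguments.

(a) The bounds on $\mathbb EW_b$ and $\mathbb EW_b^2$ follow from parts (b) and (a) of Lemma A.3. For $b\ne b'$, the covariance is a fourth cumulant plus two products of covariances between distinct cells. These are controlled by parts (c) and (b).

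The same lemma gives $\mathbb E|\sum_ic_iV_i|^2\le CR^{-1}\sum_i|c_i|^2$ and
$$\mathbb E|\bar V(\tau,\sigma)|^4\le C(n^{-2}+B^{-3}\ell^4R^{-2})\le Cn^{-2}.$$
These two bounds control $\Xi$.

(b) Apply the product theorem to the table with rows $(V_{2b_e-1},V_{2b_e})$, $e\le k$. For each partition, sum over $b_2,\dots,b_k$ in a connected order, as in the last proof, using Lemma A.3(a) for each set. The sum over $b_1$ gives the factor $B$. Under the growth condition, this yields $M_k'\le(Ck^C)^k$. The variance bound follows in the same way from two rows of four forms.

(c) Suppose a centred real variable has variance at most $v$ and $k$th cumulant at most $z^k$ in absolute value for $3\le k\le m$. The moment–cumulant formula bounds its $m$th moment by
$$\sum_a\binom m{2a}(mv)^a(mz)^{m-2a}\le(\sqrt{mv}+mz)^m .$$
For $R\sum_b(W_b-\mathbb EW_b)$ we may take $v=CB$ and $z=Cm^CB^{1/3}\ell^2\le Cm^CB^{2/5}$. Young's inequality then gives $mz\le\sqrt B+(\log T)^C$. The mean of $B^{-1}\sum_bW_b$ is $O(B^2/n^2)=O(\sqrt B/n)$.

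Now let $\sum_i|c_i|^2=1$. By Lemma A.3(a) and $\prod_{e\le k}|c_{i_e}|\le k^{-1}\sum_e|c_{i_e}|^k$, the real and imaginary parts of $\sqrt R\sum_ic_iV_i$ have $k$th cumulants at most $M_k\ell^k$. Their $L^{2m}$ norms are therefore at most $(\log T)^C$. This controls every term of $\Xi$. ∎

### A.2. Proofs of the results in Section 3

**Proof of Theorems 3.1 and 3.2.** Write $\Delta=\Delta_j$. In the setting of Theorem 3.1, set $\Delta=\theta_T=0$ and drop the terms involving $d$.

Assumption 3.1 gives $\sqrt B/R\to0$, so $R\sqrt B\,(B^2/n^2+1/n)\to0$. By (A.1) and Lemma A.2,
$$R\sqrt B\,U^0=\theta_T(1+o(1))+o(1),\qquad R|\mu|_B^2\le C\theta_T/\sqrt B+o(1).$$
Lemma A.4(a) then gives $R\sqrt B\,\Xi=o_p(1+\theta_T)$ and $RB^{-1/2}\sum_b\mathbb EW_b\to0$. It also shows that $s_T$ is bounded and that $N_T=RB^{-1/2}\sum_b(W_b-\mathbb EW_b)$ has variance $s_T^2+o(1)$. By Lemma A.4(b), the higher cumulants of $N_T$ tend to zero, so $N_T/s_T\xrightarrow dN(0,1)$. By (A.3),

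$$RB^{-1/2}\sum_bY_b=N_T+\theta_T+o_p(1+\theta_T).\tag{A.5}$$

For the denominator, write $\hat G_i=V_i+a_i$, where $a_i$ is $\mu_i$ minus the average of the $V$'s of the same parity. We have $\mathbb E\|V_i\|^4\le C/R^2$. By (A.1) and Lemma A.2,
$$\frac{R^2}B\sum_i\mathbb E\|a_i\|^4\le C\Big(R^{-2}+B^{-2}+\frac{\theta_T^2}{B\Delta^{1/\beta}}\Big)=o(1+\theta_T^2).$$

If $\theta_T$ is bounded, the Cauchy–Schwarz inequality gives $R^2B^{-1}\sum_b(Y_b-W_b)^2=o_p(1)$. Lemma A.4(b) gives $R^2B^{-1}\sum_bW_b^2=s_T^2+o_p(1)$. Together with (A.5), these prove Theorem 3.1 and Theorem 3.2(i).

If $\theta_T\to\infty$, then $R^2B^{-1}\sum_bY_b^2\le R^2B^{-1}\sum_i\|\hat G_i\|^4=o_p(\theta_T^2)$. Now (A.5) proves Theorem 3.2(ii). ∎

**The example after Assumption 3.1.** Normalize $\eta$ to have unit variance and condition on the other component of $X$. The fourth Wiener chaos of $W_b$ in $\eta$ is $\|e\|^4$ times a product of two independent centred quadratic forms with matrix $\mathrm{Re}\,Q$. Thus $\mathbb EW_b^2\ge4\|e\|^8\|\mathrm{Re}\,Q\|_F^4$. Parseval's identity gives $\|\mathrm{Re}\,Q\|_F^2=4/(3R)+O(R^{-2})$, so $\liminf s_T>0$.

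**Proof of Theorem 3.3.**

*Step 1: the event $\mathcal E$.* For each admissible triple, apply Markov's inequality and Lemma A.4(c) with an even $m\in[2q,2q+2]$. The deviation $|U_B-U^0|$ exceeds $eM$ times the bound in that lemma with probability at most $M^{-2}e^{-2q}$, for any $M\ge1$.

There are at most $1/w$ centres at width $w$, so $\sum_{x,w,B}e^{-2q(w,B)}\le C$. Also $\sqrt{H_w}$ exceeds every fixed power of $\log T$ for large $T$. Choose $M$ large in terms of $\alpha$, and then $A_0$ large. We obtain an event $\mathcal E$ of probability at least $1-\alpha$ on which, for all admissible triples,
$$|U_B-U^0|\le\Lambda/4+|\mu|_B^2/\log T .$$

The squared error in (A.1) is at most $C\sqrt B/(Tw)\le C\Lambda/A$. Enlarging $A_0$, we get $U_B\le\Lambda/2$ on $\mathcal E$ whenever $J(x,w)$ contains no partition point. This proves the first claim of (i).

Suppose instead that $\omega_j$ is detectable, $|x-\omega_j|\le w$, and $J(x,w)$ contains no other partition point. Condition (3.2) implies $T\ge B^*$, so (A.1) and Lemma A.2 give, on $\mathcal E$,

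$$|U_B-e_B|\le\Lambda/2+\Delta_j^2/100 .\tag{A.6}$$

*Step 2: the thresholds are small.* Fix a detectable $\omega_j$ and drop the index from $\Delta_j,\delta_j,\lambda_j,r_j$. From now on $n=T\delta$. Put
$$B^-=\min(\Delta^{-2},n\Delta^2),\qquad B^+=2B^*+8B^-.$$
We claim that for any fixed $\eta>0$, if $C_1$ and $T$ are large and $\delta/600\le w\le\delta$, then

$$B^+\le(Tw)^{2/3}\quad\text{and}\quad\Lambda(w,B)\le\eta\Delta^2\ \text{ for all }B\le B^+.\tag{A.7}$$

By (3.2), $\Delta^{-1/\beta}\le\{n^2/(C_1\lambda)\}^{1/(4\beta+1)}$. Also $B^-\le\sqrt n$. These give the first part.

For the second part we need $Bq+H_w$ to be a small multiple of $n^2\Delta^4$. Since $n\Delta^2\ge T^{\varepsilon/(4\beta+1)}$, both $n\Delta^2\log T$ and $\lambda e^{\sqrt{\log T}}$ are $o(n^2\Delta^4)$. In the known-$\beta$ version, (3.2) further gives
$$\lambda H_w\le\{CC_1^{-4\beta/(4\beta+1)}+o(1)\}n^2\Delta^4 .$$
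So $\lambda H_w$ is suitably small in both versions, and the case $B\le16B^-$ is settled.

It remains to consider $B\le4B^*$. In the adaptive version, $Bq\le C\Delta^{-1/\beta}\lambda\le Cn^2\Delta^4/C_1$. In the known-$\beta$ version, $4B^*\le H_w$ and hence $Bq\le C\lambda H_w$. This proves (A.7).

Take $\eta\le1/100$. For the intervals in (A.6) with $\delta/600\le w\le\delta$, we conclude that on $\mathcal E$

$$S\le4\Delta^2\ \text{ for all admissible }B,\qquad S\ge\Delta^2/2\ \text{ for admissible }B\in[B^*,B^+].\tag{A.8}$$

*Step 3: the number of bands.* Choose a dyadic $w\in(\delta/600,\delta/300]$ and the grid point $x$ nearest to $\omega_j$. By (A.8), $J(x,w)$ is significant, which completes (i).

Either this interval is kept, or it meets a kept interval that is no longer than itself. That kept interval lies within $10w$ of $\omega_j$ and contains a partition point. It therefore contains $\omega_j$ and no other. Kept intervals are disjoint and each contains a partition point. So if all partition points are detectable, then $\hat p=p$ and $|\tilde\omega_j-\omega_j|\le\delta_j/100$ for all $j$. This proves (ii).

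*Step 4: the selected resolution.* On $\mathcal E$ we now have $\delta/41<\bar w<\delta/19$ and $|\bar x-\omega_j|\le\bar w$. Thus $(\bar x,\bar w)$ takes one of boundedly many deterministic values. By (A.8), $\Delta^2/2\le\hat E\le4\Delta^2$, and hence
$$B^-/82\le\min(1/\hat E,T\bar w\hat E)\le4B^-.$$
There is a power of two in $[\max(B^*,4B^-),B^+]$, and by (A.8) it satisfies the conditions defining $\hat B$. So $\hat B$ exists. Using (A.6) and $S\ge\hat E/8\ge\Delta^2/16$, we obtain

$$B^-/82\le\hat B\le B^+,\qquad e_{\hat B}\ge\Delta^2/20.\tag{A.9}$$

We will also use $B^+\Delta^2\le C$ and $B^+\{1+1/(n\Delta^4)\}\le Cr$. Both follow from $\beta\ge1/2$ and $\Delta\le4L$.

*Step 5: one comparison.* Fix deterministic values of $(\bar x,\bar w)$ as above and of $B$ satisfying (A.9). Let $w\le\bar w/2$ satisfy $n'=Tw\ge yr$, with $y$ large, and let $w\le|z-\omega_j|\le10w$. Then $Dw\ge n'/(5B^+)\ge1$.

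The support of $\varphi_{z,w}$ is at distance at least $w/2$ from $\omega_j$, and at least $\delta/2$ from the complement of the two adjacent bands. Let $\pm$ be the sign of $z-\omega_j$. By Lemma A.1, the two arguments of (3.1) have means satisfying
$$|\mu-\dot d|_B\le C\Big(\frac Bn+\frac1{\sqrt n}\Big),\qquad|\mu'\mp\tfrac12\dot d|_B\le C\Big(\frac{\Delta B}{n'}+\frac Bn+\frac1{\sqrt{n'}}\Big).$$
The factor $\Delta$ appears because the leakage across $\omega_j$ is a scalar multiple of $\dot d_i$.

By (A.7), both right-hand sides are at most $C(\sqrt\eta+y^{-1/2})\Delta$. For $\eta$ small and $y$ large, it follows that $\pm U^0\ge e_B/2-\Delta^2/80\ge\Delta^2/80$.

Put $a=B/(nn'\Delta^4)$, so that $a\le C$. By Chebyshev's inequality and (A.4), the probability that (3.1) fails to have the sign of $z-\omega_j$ is at most
$$C\Big\{\frac1{n'\Delta^2}+a+a^2(B\Delta^2)^2\Big\}\le\frac{CB}{n'}\Big(1+\frac1{n\Delta^4}\Big).$$
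Here we used $B\Delta^2\le C$ and $B\ge B^-/82$.

*Step 6: all comparisons.* Sum the last bound over the boundedly many $(\bar x,\bar w)$, the at most 20 grid points $z$ at each width, the dyadic $B\le B^+$, and the dyadic $w\ge yr/T$. The last two sums are geometric, so the total is at most $C/y$. This union bound covers the data-dependent choices, so no independence between the steps of the algorithm is needed.

Suppose $\mathcal E$ occurs and all these signs are correct. If $|x-\omega_j|\le4w$ on entering a step of width $w\ge yr/T$, then every point examined is within $10w$ of $\omega_j$. These points include the grid point in $[\omega_j+w,\omega_j+2w)$. The new $x$ therefore lies in $(\omega_j-w,\omega_j+2w)$, and the bound $|x-\omega_j|\le4w$ passes to the next width. It holds initially by Step 4.

Let $w'$ be the first width in the sequence $\bar w/2,\bar w/4,\dots$ that is below $yr/T$. The remaining steps move $x$ by at most $12w'$ in total. Hence $|\hat\omega_j-\omega_j|\le16yr/T$. Rescaling $y$, and enlarging $C$ to cover small $y$, proves (iii). ∎

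### A.3. Proof of Theorem 4.1

**A family of models.** Fix a smooth nonzero function $a$ with $0\le a\le1$ and support in $(0,1/2)$. Put $\zeta=2\Delta(\int a^4)^{-1/2}$. For a small constant $c_0$, let $N$ be the power of two with
$$\tfrac12(c_0/\zeta)^{1/\beta}<T/N\le(c_0/\zeta)^{1/\beta},$$
and put $M=\lfloor T/N\rfloor$. In (i) it suffices to treat equality. In all three parts we then have $\zeta$ small, $M\asymp\Delta^{-1/\beta}$ and $N\delta\to\infty$.

Take a band $K=[\omega_1,\omega_2)$ and signs $\theta_1,\dots,\theta_M$. Let $\xi_1,\dots,\xi_M$ be independent circularly stationary Gaussian vectors of length $N$. The discrete spectrum of $\xi_b$ equals $1+\zeta\theta_b$ at the Fourier frequencies in $K\cup(-K)$, and $1$ elsewhere. With independent standard white noise $\eta$, define the constant curves
$$X_t=a(s/N)\,\xi_{b,s}+\{1-a^2(s/N)\}^{1/2}\eta_t,\qquad t=(b-1)N+s,\quad 1\le s\le N,$$
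and $X_t=\eta_t$ for $t>MN$.

Then $\Gamma=I+\zeta\sum_b\theta_b\Pi_b$, where $\Pi_b$ is supported on block $b$ and $0\le\Pi_b\le I$. Its trace is at most twice the number of Fourier frequencies in $K$. The time-varying spectrum is
$$f_{u,\omega}=1+\zeta z(u)\mathbf 1_K(|\omega|),\qquad z(u)=\sum_b\theta_ba^2(uT/N-b+1).$$

We check the assumptions. Put $v(h)=2\int_K\cos(2\pi\omega h)d\omega$ and $v_N(h)=2N^{-1}\sum_{k/N\in K}\cos(2\pi kh/N)$. Then $|v(h)|\le C/(1+|h|)$. Summing the geometric series gives $|v_N(h)-v(h)|\le C/N$ for $|h|\le N/2$.

For $t=(b-1)N+s$ and $|h|\le N/2$,
$$|\Gamma_{t+h,t}-\gamma_{t/T}(h)|=\zeta a(\tfrac sN)\,\big|a(\tfrac{s+h}N)v_N(h)-a(\tfrac sN)v(h)\big|\le C\zeta/N .$$
For larger $|h|$, $\Gamma_{t+h,t}=0$. Thus $(1+|h|)|\Gamma_{t+h,t}-\gamma_{t/T}(h)|\le C\zeta\min\{1,(1+|h|)/N\}$. Since $\zeta(T/N)^{1/2}\le\zeta(T/N)^\beta\le c_0$, Assumptions 2.1 and 2.2 hold for small $c_0$.

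The function $z$ vanishes on at least half of $[0,1]$. Its variance is therefore at least $\frac12\int z^2\ge\frac14\int a^4$, and both jumps have size at least $\Delta$.

Give the signs the uniform prior. The data are a fixed function of $\eta$ and the Fourier coefficients of the $\xi_b$. Revealing these variables can only make testing easier. Given the signs, the coefficients at frequencies in $(0,1/2)$ are independent complex normal. Let $l_\theta$ be the likelihood ratio of variance $1+\zeta\theta$ against variance $1$ for one coefficient. Direct integration gives

$$\mathbb E_0\,l_\theta l_{\theta'}=(1-\theta\theta'\zeta^2)^{-1}.\tag{A.10}$$

**Proof of (i).** Choose $K$ uniformly from the bands $[k\delta,(k+1)\delta)$, $1\le k\le J$, where $J=\lfloor1/(2\delta)\rfloor-2\ge\max\{2,1/(8\delta)\}$. Each band contains $m\le2N\delta$ Fourier frequencies. By (A.10), the likelihood ratio for one band, averaged over the signs, has second moment
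$$\big[\tfrac12(1-\zeta^2)^{-m}+\tfrac12(1+\zeta^2)^{-m}\big]^M\le e^{CMm^2\zeta^4}\le e^{Cn^2\Delta^{4+1/\beta}}\le J^{Cc}.$$
Different bands have independent likelihood ratios under the null. The $\chi^2$ divergence of the mixture is thus at most $(J^{Cc}-1)/J$. This tends to zero with $c$, uniformly in $J\ge2$, which proves (i).

**Proof of (ii).** Fix $K=[\delta,2\delta)$ and mix over $J=\lfloor\sqrt{\log T}\rfloor$ equally spaced values of $\beta$. All constants are uniform over $[\beta_1,\beta_2]$. Write $\lambda=\log\log T$. Then $\zeta^4n^2/M\le Cc\lambda$, and the values of $M$ for different $\beta$ differ by a factor at least $e^{c'\sqrt{\log T}}$ for some $c'>0$.

Here we work with the observed data. For covariance matrices $I+E$ and $I+E'$ in our family, the product of the likelihood ratios has null expectation
$$\det(I-EE')^{-1/2}\le\exp\{\tfrac12\mathrm{tr}(EE')+C\|EE'\|_F^2\}.$$
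Moreover $\|EE'\|_F^2\le4n\zeta^2\zeta'^2\to0$, because $\beta_1\ge1/2$.

Suppose $N'\le N$. The blocks are nested, so each $\Pi'_{b'}$ overlaps at most one $\Pi_b$, and $0\le\mathrm{tr}(\Pi_b\Pi'_{b'})\le4N'\delta$. Averaging over the signs $\theta'$ gives
$$\mathbb E\,e^{\mathrm{tr}(EE')/2}\le\exp(C\zeta^2\zeta'^2n^2/M')\le\exp\big(Cc\lambda\sqrt{M/M'}\big).$$
This is $1+o(1)$ for different values of $\beta$, and at most $(\log T)^{Cc}$ for equal values. The second moment of the mixture is therefore at most $1+o(1)+2J^{-1}(\log T)^{Cc}$. This tends to one when $c$ is small.

**Proof of (iii).** For a small constant $c_1$, put $m'=\lfloor c_1rN/T\rfloor$ and $k=\lceil2\delta N\rceil$. Compare the bands $[\delta,\omega_2)$ and $[\delta,\omega_2')$, where
$$\omega_2=(k+\tfrac14)/N,\qquad\omega_2'=(k+m'+\tfrac34)/N .$$
The hypotheses give $r\le2n$, so $\omega_2'\le3\delta$ and both families lie in $\mathcal P(\beta,\delta,\Delta)$. Also $\omega_2'-\omega_2\ge c_1r/(2T)$. The two bands contain $m$ and $m+m'$ Fourier frequencies, where $1\le m\le m+m'\le CnΔ^{1/\beta}$.

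Consider one block under the mixture for the wider band. Let $\pi_i$ be the posterior mean of its sign after the first $i$ coefficients in the band. By (A.10), the conditional law of the next coefficient has $\chi^2$ divergence
$$(\pi_i^2\zeta^2+\zeta^4)/(1-\zeta^4)$$
from the null law. By Pinsker's inequality, $\mathbb E\pi_i^2$ is at most twice the mutual information between the sign and those $i$ coefficients. By (A.10), that information is at most $i\zeta^2/(1-\zeta^2)$. Hence $\mathbb E\pi_i^2\le C\min(1,i\zeta^2)$.

The two mixtures agree on the first $m$ coefficients, and for the narrower band the next $m'$ have the null law. The chain rule bounds the Kullback–Leibler divergence between them, over all blocks, by
$$CMm'\zeta^2\min\{1,(m+m')\zeta^2\}\le Cc_1r\Delta^2\min(1,n\Delta^{2+1/\beta})\le2Cc_1 .$$
For small $c_1$ their total variation distance is at most $1/2$. Under one of them, any estimator therefore errs by at least $c_1r/(4T)$ with probability at least $1/4$. ∎
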